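\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}
\newcommand{\bfd}{\mathbf d}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}

\title{Universality of Minimal Filling Architectures\\ for Quadratic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The widths of a minimal filling architecture need not be unimodal. We determine what constrains them instead, for networks with squaring activation. A sequence of widths with no very narrow layer begins a minimal filling architecture if and only if none of its own neurons is redundant, and in that case it begins one in every large depth. For each input dimension at least two, the number of single-output minimal filling architectures of depth $L$ is $2^{\Theta(L^2)}$, and so is the number of irredundant architectures whose neurovariety is a hypersurface. The proofs rest on an exact dimension formula for a family of deep quadratic networks, valid on both sides of the filling threshold.
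\end{abstract}

\section{Polynomial Neural Networks and the Shape Problem}

The functions computed by a network with polynomial activations sweep out an algebraic variety. Kileel, Trager and Bruna \cite{KTB} proposed its dimension as a measure of expressivity, and asked which widths make it the whole space of polynomials. This article concerns the minimal solutions to that problem when the activation degree is two.

\begin{definition}
An \emph{architecture} of depth $L$ is a sequence $\bfd=(d_0,\dots,d_L)$ of positive integers. A choice of \emph{weights} $W_i\in\mathbb R^{d_i\times d_{i-1}}$ gives the network
\[
x\longmapsto W_L\,\sigma\, W_{L-1}\,\sigma\cdots\sigma\, W_1x ,
\]
where $\sigma$ squares each coordinate. This is a $d_L$-tuple of forms of degree $2^{L-1}$. The Zariski closure of the set of such networks is the \emph{neurovariety} $\V_\bfd$. The architecture is \emph{filling} if $\V_\bfd$ contains every such tuple of forms.
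\end{definition}

\begin{remark}
The neurovariety is irreducible, and its dimension is the generic rank of a Jacobian matrix. We may therefore work over $\mathbb C$, and we do so in all proofs. Lowering a hidden width can only shrink the neurovariety \cite{KLW}.
\end{remark}

\begin{definition}
An architecture is \emph{irredundant} if lowering any one of its hidden widths makes its neurovariety strictly smaller. A \emph{minimal filling architecture} (MFA) is one that is filling and irredundant. The sequence $(d_0,\dots,d_j)$ \emph{begins} each architecture $(d_0,\dots,d_j,\dots,d_L)$ with $L>j$.
\end{definition}

It was conjectured in \cite[Conjecture 12]{KTB} that every MFA is unimodal. Dao and Rodriguez \cite{DR} refuted this with $(2,3,4,5,4,6,4,1)$, listed the MFAs with two inputs and one output through depth seven, and found candidates with up to five valleys. They asked for a systematic description of MFAs, and for an understanding of when a neurovariety is a hypersurface. Our first theorem says which shapes occur.

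\begin{theorem}\label{thm:begin}
Let $d_0\ge2$ and $j\ge2$, and suppose that
\begin{equation}\label{eq:wide}
d_1\ge\tbinom{d_0+1}{2},\qquad d_i\ge d_0^2\quad(2\le i\le j).
\end{equation}
The following are equivalent.
\begin{enumerate}[nosep,label=\textup{(\roman*)}]
\item The sequence $(d_0,\dots,d_j)$ begins some MFA.
\item For every large $L$, it begins an MFA of depth $L$ with one output.
\item The architecture $(d_0,\dots,d_j,d_j)$ is irredundant.
\end{enumerate}
\end{theorem}

Condition (iii) involves only the given layers, and comparing $j+1$ generic Jacobian ranks decides it. Some lower bound like \eqref{eq:wide} is needed, because a layer of width $2d_0-2$ in a fixed position prevents filling in large depth \cite[Theorem 19]{KTB}.

\begin{example}
The four outputs of $(2,3,4,4)$ are in general linearly independent. They become dependent when either hidden width is lowered. Hence $(2,3,4)$ begins an MFA of every large depth.
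\end{example}

The second theorem counts architectures. The case $\gamma=0$ concerns MFAs, and the case $\gamma=1$ concerns hypersurfaces.

\begin{theorem}\label{thm:count}
Fix $d_0\ge2$ and $\gamma\ge0$. The number of irredundant architectures $(d_0,\dots,d_{L-1},1)$ whose neurovariety has codimension $\gamma$ is $2^{\Theta(L^2)}$. Moreover, let $L$ be large and $m=\lfloor L/4\rfloor$. For any integers $c_1,\dots,c_m\in[0,2^{L/5}]$, one of these architectures has consecutive widths $u+c_1,\dots,u+c_m$ for some $u$.
\end{theorem}

In particular, every finite pattern of rises and falls occurs in an MFA.

Both proofs need the dimension of a deep neurovariety exactly. The ambient dimension is exponential in $L$, whereas a neuron in one of the first layers carries a bounded number of weights, and we must detect its removal. For shallow networks with one output, exact dimensions are given by the Alexander--Hirschowitz theorem \cite{AH}. The formulas for deep networks in \cite{FRWY,KTB,MM,UBDC} require either an activation degree that grows with the widths, or widths bounded in terms of the input dimension. They do not reach the filling threshold of deep quadratic networks. Theorem~\ref{thm:dim} below does.

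\section{The Dimension Formula}\label{sec:dim}

Fix $d_0=n+1\ge2$. Implied constants may depend on $n$, and $L$ is always large. Let $S_m$ be the space of forms of degree $m$ in $x_0,\dots,x_n$, and put
\[
D=2^{L-1},\qquad N=\dim S_D,\qquad \tau=D^{1/1000}.
\]

\begin{definition}
A depth-$L$ architecture $\bfd=(d_0,\dots,d_{L-5},\nu,\omega,w,k,1)$ is \emph{flared} if
\begin{enumerate}[nosep,label=(F\arabic*)]
\item $\tau^{-12}\le w/\sqrt{2N}-1\le\tau^{-10}$ and $w/2\le k\le w$;
\item $N^{1/4}\tau^{-4}\le\nu\le2N^{1/4}\tau^{-4}$ and $\nu^2/10\le\omega\le\nu^2/5$;
\item the widths $d_1,\dots,d_{L-5}$ satisfy \eqref{eq:wide} and are at most $2\nu$, and $d_i\ge1.05\,\nu$ for $L/3\le i\le L-5$.
\end{enumerate}
\end{definition}

Write $\delta_i=\dim\V_{(d_0,\dots,d_i)}$.

\begin{theorem}\label{thm:dim}
Every flared architecture of sufficiently large depth satisfies
\[
\dim\V_\bfd=\min\Bigl\{N,\ \delta_{L-2}+kw-\tbinom k2-w\Bigr\}.
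\]
\end{theorem}

Quadrics of rank at most $k$ in $w$ variables form a variety of dimension $kw-\binom k2$. So the inequality $\le$ is a case of the recursive bound.

\begin{lemma}[{\cite[Proposition 17]{KTB}}]\label{lem:rec}
For any architecture and $0<i<L$, we have $\dim\V_\bfd\le\delta_i+\dim\V_{(d_i,\dots,d_L)}-d_i$. In particular,
\begin{equation}\label{eq:step}
\delta_{i+1}\le\delta_i+d_i(d_{i+1}-1).
\end{equation}
\end{lemma}

For the opposite inequality, view the output as a quadric in the $w$ activations of layer $L-2$. If its rank is unrestricted, the differential of the parameterization turns out to be surjective, and its kernel can be identified with a space of quadrics. We prove that this space has few elements of low rank (Lemma~\ref{lem:kernel}). Such a space is transversal to a general tangent space of a determinantal variety (Lemma~\ref{lem:restrict}), which gives the exact rank when the quadric has rank $k$.

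For spaces of forms $E$ and $F$, let $EF$ be the span of their products. Let $A_0=S_1$, and let $A_i\subseteq S_{2^i}$ be the span of the activations of layer $i$, for general weights unless stated otherwise. Thus $A_i$ is spanned by the squares of $d_i$ general elements of $A_{i-1}$. Squares of elements of $E$ span $E^2$, and leading monomials show that $\dim E^2\ge2\dim E-1$.

\begin{lemma}\label{lem:layer}
Suppose that $d_0,\dots,d_i\ge2$ and $\dim A_{i-1}^2\ge2d_i-1$. Then $\dim A_i=d_i$, and the spaces $A_i$ form a family of dimension $\delta_i-d_i$. If also $d_{i+1}\ge d_i$, then \eqref{eq:step} is an equality.
\end{lemma}

\begin{proof}
Two general elements $z,z'\in A_{i-1}$ are coprime, since they specialize to powers of $x_0$ and $x_1$. So $A_{i-1}^2\cap(z)$ and $A_{i-1}^2\cap(z')$ meet only in $\langle zz'\rangle$. They have equal dimension, and therefore
\begin{equation}\label{eq:half}
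\dim\bigl(A_{i-1}^2\bmod z\bigr)\ge\tfrac12(\dim A_{i-1}^2-1)\ge d_i-1 .
\end{equation}
Let $z_1^2,\dots,z_{d_i}^2$ be the activations of layer $i$. By \eqref{eq:half}, the squares other than $z_l^2$ are independent modulo $z_l$. Hence $\dim A_i=d_i$, and $z_l\dot z_l\in A_i$ forces $\dot z_l\in\langle z_l\rangle$. The only first-order variations of $(z_l)$ that fix $A_i$ are thus the $d_i$ rescalings. Finally, if $d_{i+1}\ge d_i$, then $d_{i+1}$ general elements of $A_i$ determine $A_i$, so $\delta_{i+1}=(\delta_i-d_i)+d_id_{i+1}$.
\end{proof}

We obtain information about general weights by degenerating them.

\begin{definition}\label{def:reach}
Forms $f_1,\dots,f_m\in S_{2^i}$, or their span, are \emph{reachable at layer $i$} if $(f_1,\dots,f_m)\in\V_{(d_0,\dots,d_i,m)}$.
\end{definition}

\begin{remark}\label{rem:cost}
Let $F$ be reachable at layer $i$. By semicontinuity, $\dim A_i^e\ge\dim F^e$ for all $e$. At layer $i+1$ we can reach $F^2$ using $\dim F^2$ neurons. We can also reach any $p$ products $uv$ of elements of $F$, together with the squares $u^2$, using $p+p'$ neurons, where $p'$ is the number of distinct first factors. This follows from $2uv=\lim_{\varepsilon\to0}((u+\varepsilon v)^2-u^2)/\varepsilon$. The costs of parallel computations add.
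\end{remark}

For the rest of this section $\bfd$ is flared. Put
\[
A=A_{L-2},\qquad b=\lfloor w/(2\tau)\rfloor,\qquad g=\tau^{1/10},\qquad t=\tbinom{w+1}2-N .
\]
Conditions (F1) and (F2) give $\nu^2\asymp w\tau^{-8}$, $\nu\ge N^{0.245}$ and $t=O(w^2\tau^{-10})$. For a subspace $B\subseteq A$ and a linear map $\xi\colon B\to S_{D/2}/A$, define
\[
\xi_*\colon\Sym^2B\to S_D/BA,\qquad uv\mapsto u\,\xi(v)+v\,\xi(u).
\]
The next lemma is proved in Appendix~\ref{app:deg}, by a different degeneration for each part.

\begin{lemma}\label{lem:general}
The following hold for general weights and a general subspace $B\subseteq A$ of dimension $b$.
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item $\dim A_{L-4}=\nu$, and multiplication $\Sym^4A_{L-4}\to S_{D/2}$ is injective.
\item $A^2=S_D$.
\item Every subspace $Z\subseteq S_{D/2}$ of dimension $\rho$ has $\dim ZA\ge\rho(w-\nu^2-g\rho)$.
\item Every $\xi\colon B\to S_{D/2}/A$ of rank at least $b/2$ has $\rk\xi_*\ge w^2\tau^{-5/2}$.
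\end{enumerate}
\end{lemma}

\begin{definition}
A linear space of linear maps, or of quadratic forms, is \emph{$\Delta$-thin} if for every $\rho\ge0$ its elements of rank at most $\rho$ form a set of dimension at most $\rho\Delta$.
\end{definition}

\begin{lemma}\label{lem:restrict}
Let $T$ be a $\Delta$-thin space of quadratic forms on a vector space $W$, with $\Delta\ge1$, and let $60\Delta\le c\le\dim W$. Restriction of the forms in $T$ to a general $c$-dimensional subspace of $W$ is a linear map of rank $\min\{\dim T,\binom{c+1}2\}$.
\end{lemma}

The proof is in Appendix~\ref{app:bil}. Now fix general weights $W_1,\dots,W_{L-2}$. Let $\Xi\subseteq\operatorname{Hom}(A,S_{D/2}/A)$ be the space of first-order variations of $A$ obtained by varying them, and put $P=\dim\Xi$.

\begin{lemma}\label{lem:Xi}
Lemma~\ref{lem:layer} applies for $i=L-3$ and $i=L-2$. We have $\dim A=w$ and $P=\delta_{L-2}-w\asymp w^2\tau^{-8}$, and $\Xi$ is $6L\nu^2$-thin.
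\end{lemma}

\begin{proof}
By Lemma~\ref{lem:general}(a), a basis $y_1,\dots,y_\nu$ of $A_{L-4}$ may be treated as a set of independent variables in degrees up to four. So $T=A_{L-4}^2$ has dimension $\binom{\nu+1}2\ge2\omega$. For special weights, $A_{L-3}$ contains all quadrics in $\lfloor\nu/3\rfloor$ of these variables. Hence $\dim A_{L-3}^2=\Omega(\nu^4)$, which exceeds $\nu^3+2w$. Thus Lemma~\ref{lem:layer} applies. It gives $\dim A=w$ and
\[
P=\delta_{L-2}-w=\delta_{L-3}+\omega(w-1)-w\asymp w\omega .
\]

Let $z_1^2,\dots,z_w^2$ be the activations spanning $A$, and let $E_l$ be the image of $z_lT$ in $S_{D/2}/A$. We claim that every subspace $H$ satisfies
\begin{equation}\label{eq:design}
\sum_{l=1}^{\nu}\dim(H\cap E_l)\le2\dim H .
\end{equation}
The squares $z_l^2$ with $l>\nu$ are independent modulo $\sum_{l\le\nu}z_lT$, because $\dim A_{L-3}^2>\nu^3+w$. So we may check \eqref{eq:design} in $\mathbb C[y]_4/\langle z_1^2,\dots,z_\nu^2\rangle$. Specialize to $z_l=y_l^2$. The $E_l$ become monomial subspaces of the largest possible dimension, and each monomial lies in at most two of them. Passing to leading monomials proves \eqref{eq:design} at this point. Since Grassmannians are complete, \eqref{eq:design} then holds for all $H$ at a general point.

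By symmetry, \eqref{eq:design} holds for any $\nu$ indices. Therefore
\[
\sum_{l=1}^w\dim(H\cap E_l)\le2\lceil w/\nu\rceil\dim H\le\nu^2\dim H .
\]
Let $\Xi'\subseteq\Xi$ consist of the variations coming from $W_{L-3}$ and $W_{L-2}$. Each $\xi\in\Xi'$ has $\xi(z_l^2)\in E_l$. To specify such a $\xi$ of rank $s$, first choose $s$ values $\xi(z_l^2)$ that span its image $H$, and then choose the others in the spaces $H\cap E_l$. This takes at most $2s\nu^2$ parameters. There are at most $4L\nu^2$ earlier weights, so $\Xi'$ has codimension at most $4L\nu^2$. The cone of elements of $\Xi$ of rank at most $s$ therefore has dimension at most $2s\nu^2+4L\nu^2$.
\end{proof}

Let $\mu\colon\Sym^2(A/B)\to S_D/BA$ be multiplication. It is surjective by Lemma~\ref{lem:general}(b). For $Q\in\Sym^2B$ define
\[
\mathcal K=\{(\xi,R)\in\Xi\oplus\Sym^2(A/B):\ \xi_*(Q)+\mu(R)=0\}.
\]

\begin{lemma}\label{lem:kernel}
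For general $B$ of dimension $b$ and general $Q$, we have $\dim\mathcal K=P+t$. The projection $\mathcal K\to\Sym^2(A/B)$ is injective, and its image is $w\tau^{-4.9}$-thin.
\end{lemma}

\begin{proof}
\emph{Variations restricted to $B$.} Let $\xi\in\Xi$ have rank $s\ge1$. The subspaces $B$ with $\rk\xi|_B\le\frac12\min(s,b)$ have codimension at least $sb/4$, which exceeds $6L\nu^2s$. By Lemma~\ref{lem:Xi}, a general $B$ satisfies
\begin{equation}\label{eq:xiB}
\rk\xi|_B\ge\tfrac12\min(\rk\xi,b)\qquad\text{for all }\xi\in\Xi .
\end{equation}

\emph{Relations modulo $B$.} Call an element of the kernel of $\Sym^2S_{D/2}\to S_D$ a \emph{relation}. Its \emph{support} is the smallest $Z$ for which it lies in $\Sym^2Z$, and its rank is $\dim Z$. Let $A^+\supseteq A$ have dimension $w+s$. At a tensor of rank $\rho$ with support $Z$, the rank-$\rho$ locus in $\Sym^2A^+$ has as tangent space the formal product $Z\cdot A^+$. This space has dimension at most $\rho(w+s)$, and its image in $S_D$ contains $ZA$. By Lemma~\ref{lem:general}(c),
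\begin{equation}\label{eq:rel}
\dim\{\text{relations of rank $\rho$ in }\Sym^2A^+\}\le\rho(s+\nu^2+g\rho).
\end{equation}
The relations in $\Sym^2A$ form a linear space $I$ of dimension $t$. As $\min(g\rho^2,t)\le\rho\sqrt{gt}$, the space $I$ is $(\nu^2+\sqrt{gt})$-thin.

For $1\le\rho\le3b$, let $\mathcal R_\rho$ be the set of relations of rank $\rho$ that are supported in $A+\im\xi$ for some $\xi\in\Xi$ of rank at most $2\rho$. By \eqref{eq:rel} and Lemma~\ref{lem:Xi},
\[
\dim\mathcal R_\rho\le12L\nu^2\rho+\rho(2\rho+\nu^2+g\rho)=o(\rho w).
\]
The subspaces $B$ that meet a given support in dimension at least $\rho/4$ have codimension at least $\rho(w-4b)/4$. So a general $B$ meets the support of every element of $\mathcal R_\rho$ in dimension less than $\rho/4$. Consequently
\begin{equation}\label{eq:modB}
\text{every element of $\mathcal R_\rho$ has rank greater than $\rho/2$ modulo $B$.}
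\end{equation}
Reduction modulo $B$ lowers rank by at most $2b$. Hence an element of $I$ whose reduction has rank $\rho'\le b$ has rank at most $2\rho'$. In particular, reduction maps $I$ isomorphically onto $\ker\mu$, and $\dim\mathcal K=P+t$.

\emph{Elements of low rank.} Let $(\xi,R)\in\mathcal K$ with $\rk R\le\rho\le w\tau^{-3}$. We claim that $\rk\xi\le4\rho$.

First fix $\xi\in\Xi$ of rank greater than $b$. By \eqref{eq:xiB} and Lemma~\ref{lem:general}(d), $\rk\xi_*\ge w^2\tau^{-5/2}$. The possible values of $\mu(R)$ form a set of dimension at most $w^2\tau^{-3}$. So the tensors $Q$ for which such an $R$ exists have codimension at least $w^2(\tau^{-5/2}-\tau^{-3})>P$. For general $Q$, no $\xi$ of rank greater than $b$ occurs.

Next let $0<\rk\xi\le b$. Write $Q=\sum v_i^2$, with $v_1,\dots,v_b$ a basis of $B$. The equation defining $\mathcal K$ lifts to a relation $R^+=2\sum v_i\cdot f_i+\widetilde R$, where $f_i\in S_{D/2}$ lifts $\xi(v_i)$ and $\widetilde R\in\Sym^2A$ lifts $R$. It reduces to $R$ modulo $B$, so its rank $\rho^+$ is at most $3b$. Its image in $S_{D/2}\otimes(S_{D/2}/A)$ is $\sum v_i\otimes\xi(v_i)$, so $\rho^+\ge\rk\xi|_B\ge\frac12\rk\xi$. Thus $R^+\in\mathcal R_{\rho^+}$, and \eqref{eq:modB} gives $\rho\ge\frac12\rho^+\ge\frac14\rk\xi$. This proves the claim.

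Two such tensors $R$ with the same $\xi$ differ by the reduction of an element of $I$ of rank at most $4\rho$. Therefore
\[
\dim\{(\xi,R)\in\mathcal K:\rk R\le\rho\}\le4\rho\bigl(6L\nu^2+\nu^2+\sqrt{gt}\bigr)\le\rho\,w\tau^{-4.9}.
\]
For $\rho>w\tau^{-3}$ the final bound holds because $\dim\mathcal K=O(w^2\tau^{-8})$. For $\rho=0$ it gives injectivity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Put $c=w-k$ and $c_0=\lceil w\tau^{-4.5}\rceil$, and suppose first that $c\ge c_0$. Take $B$ and $Q=\sum_{i\le b}v_i^2$ as in Lemma~\ref{lem:kernel}. Let $Z$ be a general $k$-dimensional space with $B\subseteq Z\subseteq A$. Apply Lemma~\ref{lem:restrict} to the subspace $(A/Z)^*$ of $(A/B)^*$. It shows that $\mathcal K\to\Sym^2(A/Z)$ has rank $\min\{P+t,\binom{c+1}2\}$.

Let $J=ZA+\{\xi_*(Q):\xi\in\Xi\}\subseteq S_D$. Since $S_D/BA\cong(\Xi\oplus\Sym^2(A/B))/\mathcal K$, the cokernel of the map above is $S_D/J$. Hence
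\[
\dim J=\min\bigl\{N,\ N+P+t-\tbinom{c+1}2\bigr\}=\min\bigl\{N,\ P+kw-\tbinom k2\bigr\}.
\]
Extend the $v_i$ to a basis of $Z$, and consider the network with output $\sum_{i\le b}v_i^2+\varepsilon\sum_{i>b}v_i^2$. For $\varepsilon\ne0$ the image of its Jacobian is
\[
ZA+\Bigl\{\sum_{i\le b}v_i\xi(v_i)+\varepsilon\sum_{i>b}v_i\xi(v_i):\xi\in\Xi\Bigr\}.
\]
For general $\varepsilon$ this has dimension at least $\dim J$. As $P=\delta_{L-2}-w$, the lower bound matches Lemma~\ref{lem:rec}.

Since $\binom{c_0+1}2<P$, the architecture with $c=c_0$ is filling. So for $c<c_0$ both sides of the formula equal $N$.
\end{proof}

\section{Constructing MFAs}

We extend a given sequence to a flared architecture in which every added weight counts, and then adjust the total to a prescribed value.

\subsection{Decreasing widths}

Lemma~\ref{lem:layer} gives equality in \eqref{eq:step} when the width does not drop. Small drops are also harmless. For two inputs we use a Wronskian argument in the manner of Newman and Slater \cite{NS}.

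\begin{lemma}\label{lem:drop}
Suppose that $d_1,\dots,d_i\ge3$, that $v\le d_{i+1}<d_i\le1.1v$ for an integer $v$, and that $\dim A_{i-1}^2\ge7v$. If $n=1$, suppose also that $d_{i-h},\dots,d_i\ge v$ for some $h<i$ with $2^h>4v$. Then \eqref{eq:step} is an equality.
\end{lemma}

\begin{proof}
Let $z_1^2,\dots,z_{d_i}^2$ be the activations of layer $i$, and put $s=d_i-d_{i+1}$. A first-order variation $\xi$ of $A_i$ has the form $\xi(z_l^2)=z_lf_l\bmod A_i$. By Lemma~\ref{lem:layer}, it suffices to show that no nonzero variation vanishes on a general subspace $Z\subseteq A_i$ of codimension $s$.

Let $n\ge2$. Any three of the $z_l$ form a regular sequence, since they specialize to powers of $x_0,x_1,x_2$. Hence
\[
(z_1,z_2)\cap(z_1,z_3)\cap(z_1,z_4)=(z_1,z_2z_3z_4),
\]
and this ideal agrees with $(z_1)$ in degree $2^i$. By \eqref{eq:half} and symmetry, $A_{i-1}^2$ has dimension at least $(7v-1)/6\ge d_i-2$ modulo $(z_1,z_2)$. So $A_i\cap(z_l,z_{l'})=\langle z_l^2,z_{l'}^2\rangle$ for all $l\ne l'$.

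It is enough to exhibit one suitable $Z$. Choose $s$ disjoint triples of indices, and let $Z$ consist of the combinations of the $z_l^2$ whose coefficients sum to zero on each triple. Suppose $\xi|_Z=0$, and let $\{1,2,3\}$ be a triple. Then $z_1f_1-z_2f_2\in\langle z_1^2,z_2^2\rangle$, whence $f_1\in\langle z_1,z_2\rangle$. Likewise $f_1\in\langle z_1,z_3\rangle$. So $f_1\in\langle z_1\rangle$ and $\xi(z_1^2)=0$. It follows that $\xi=0$.

Let $n=1$, and suppose that $\xi\ne0$ vanishes on a general $Z$. Any $s$ of the squares span $A_i$ together with $Z$, so $\xi(z_l^2)\ne0$ for at least $v$ indices. By symmetry we may take these to be $1,\dots,v$. The space $H=A_i+\im\xi$ has dimension $m\le1.2v$. For each $l\le v$ it contains $z_l^2$ and a two-dimensional space of multiples of $z_l$.

By completeness of the Grassmannian, such an $H$ exists for all weights with nonzero $z_l$. Take $z_l=u_l^M$, where $M=2^h$ and the $u_l$ are pairwise coprime preactivations of layer $i-h$, of degree $e$. The Wronskian of $H$ is a nonzero binary form of degree at most $2mMe$. At a root of $u_l$ of multiplicity $a$, the space $H$ has the vanishing order $2aM$ and another one that is at least $aM$. So the Wronskian vanishes there to order at least $a(3M-2m)$. Summing over the roots gives $v(3M-2m)\le2mM$. This forces $M\le4v$, a contradiction.
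\end{proof}

\subsection{Extending a sequence}

Fix $j$. For an architecture ending in $(w,k,1)$ with $k\le w$, Lemma~\ref{lem:rec} gives
\begin{equation}\label{eq:Pi}
\dim\V_\bfd\le\Pi(\bfd):=\delta_{j+1}+\sum_{i=j+1}^{L-3}d_i(d_{i+1}-1)+kw-\tbinom k2-w .
\end{equation}

\begin{lemma}\label{lem:extend}
Fix $\gamma\ge0$ and a sequence $(d_0,\dots,d_j)$ with $j\ge2$ that satisfies \eqref{eq:wide} and has $\dim A_j=d_j$. Let $L$ be large, and let $c_1,\dots,c_m$ be as in Theorem~\ref{thm:count}. Then $(d_0,\dots,d_j,d_j)$ begins a flared architecture $\bfd$ of depth $L$ such that
\[
\dim\V_\bfd=\Pi(\bfd)=N-\gamma
\]
and, for some $u$, $d_{\lceil2L/3\rceil+i}=u+c_i$ for $1\le i\le m$.
\end{lemma}

\begin{proof}
Fix $w$ as in (F1). Put $\nu_0=\lceil N^{1/4}\tau^{-4}\rceil$ and $\omega=\lceil\nu_0^2/6\rceil$. We choose $\nu\in[\nu_0,1.2\nu_0]$ and $k$ at the end. Put $u=\lceil1.05\nu\rceil$.

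\smallskip\noindent\emph{The first layers.}
If $\dim A_i=d_i=d\ge4$, then $\dim A_i^2\ge2d-1$. So we can repeat the width $d$ while keeping the hypothesis of Lemma~\ref{lem:layer}. After many repetitions, high powers of $d$ pairwise coprime forms are reachable. Sufficiently high powers of finitely many pairwise nonproportional forms of equal degree are linearly independent \cite[Proposition 15]{KTB}. Applied to the pairwise products, this gives $\dim A_i^2=\binom{d+1}2\ge2d+1$ eventually. The next width may then be $d+1$.

Let $m_0$ be a power of two with $C=\dim S_{m_0}\ge2^{n+4}$. Climb in this way to a width $u_0\ge2C$, and stay there until a layer $l_0$ that is large but independent of $L$.

\smallskip\noindent\emph{Rapid growth.}
Set $x_0=1$. For $l\ge l_0$, let $\mathcal F_l$ be the set of monomials of degree at most $2^{l-l_0}$. Let $\mathcal G_l$ be the set of $(2^l/m_0)$-th powers of the monomials of degree at most $m_0$. Both sets are reachable together at layer $l_0$: start from the monomials $x_a^{2^i-1}x_{a'}$, which are reachable by the first step in the proof of Lemma~\ref{lem:mono}, and multiply for $\log_2m_0$ layers. For $l_0<l\le L-5$ define provisionally
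\[
d_l=\min\{u,\max\{u_0,2|\mathcal F_l|\}\}.
\]
These widths reach $u$ before layer $L/3$. As long as $2|\mathcal F_l|\le u$, the set $\mathcal F_l\cup\mathcal G_l$ is reachable by Remark~\ref{rem:cost}. The products of an element of $\mathcal F_l$ with one of $\mathcal G_l$ are distinct, so
\[
\dim A_l^2\ge C|\mathcal F_l|\ge16|\mathcal F_{l+1}| .
\]
At the last such layer this exceeds $8u$. Squaring these monomials repeatedly shows that $\dim A_l^2\ge8u$ from there to layer $L-5$. Hence Lemma~\ref{lem:layer} applies for $j<i\le L-4$.

\smallskip\noindent\emph{The free layers.}
Now replace the widths $d_l$ with $2L/3<l\le L-5$ by arbitrary integers in $[u,1.1\nu]$. The result is flared whenever $w/2\le k\le w$. Lemma~\ref{lem:drop} applies with $v=\nu$ at every drop, since for $n=1$ we can take $h\le L/4+O(1)$. Together with Lemmas~\ref{lem:layer} and~\ref{lem:Xi}, this shows that \eqref{eq:step} is an equality for $j<i\le L-3$. Theorem~\ref{thm:dim} then gives $\dim\V_\bfd=\min\{N,\Pi(\bfd)\}$.

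\smallskip\noindent\emph{Adjusting the count.}
Give the prescribed layers the widths $u+c_i$. After them, mark $200$ free layers at distance at least four from one another, from the prescribed layers and from layer $L-4$. Give width $u+1$ to the successors of $100$ of the marked layers, and width $u$ to all remaining free layers.

For $\nu=\nu_0$, the count $\Pi$ rises from below $0.8N$ to above $N$ as $k$ runs from $\lceil w/2\rceil$ to $w$, in steps of at most $w$. Take the largest $k$ with $\Pi\le N-\gamma-7\nu_0^2$. Raising $\nu$ by one adds $\omega+O(L\nu)$ to $\Pi$. After $O(w/\omega)=o(\nu_0)$ such steps, the deficit $N-\gamma-\Pi$ lies in $[7\nu_0^2,8\nu_0^2]$.

The deficit is then larger than $2u(2u-1)$. So it equals $(2u-1)x+2uy$ for some integers $x,y\ge0$, and necessarily $x,y\le3.9\nu$. Raising a marked width by one adds $2u-1$ or $2u$ to $\Pi$, according to the width of its successor. Each marked width can be raised by $\lfloor\nu/25\rfloor$. We can therefore remove the deficit exactly.
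\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:begin}]
Clearly (ii) implies (i). Suppose that (iii) fails, so that some $d_i$ with $1\le i\le j$ can be lowered without changing $\V_{(d_0,\dots,d_j,d_j)}$. Then every vector of activations of layer $j$ is a limit of outputs of the smaller network. Composing with later layers shows that $d_i$ can be lowered in any architecture that the sequence begins. So (i) fails.

Assume (iii). Then $\dim A_j=d_j$, since otherwise a neuron of layer $j$ could be dropped. Take $\bfd$ from Lemma~\ref{lem:extend} with $\gamma=0$. It is filling. Lowering any of $d_1,\dots,d_j$ lowers $\delta_{j+1}$, and so destroys filling by \eqref{eq:Pi}. Hence any MFA obtained by lowering hidden widths of $\bfd$ still begins with $(d_0,\dots,d_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The sequence $(d_0,\binom{d_0+1}2,d_0^2)$ has $A_1=S_2$, and so $\dim A_2=d_0^2$. Apply Lemma~\ref{lem:extend} to it, and pass to an irredundant subarchitecture with the same neurovariety. The widths $u+c_i$ survive, because lowering one of them lowers $\Pi$. Different choices of $(c_i)$ with $c_1=0$ give different architectures, so there are at least $2^{(m-1)L/5}$. Conversely, as in \cite[Appendix C]{DR}, an irredundant architecture has $d_i\le\dim S_{2^i}$ for each hidden layer. This leaves $2^{O(L^2)}$ possibilities.
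\end{proof}

\section{Conclusion}

For quadratic networks, minimality imposes no law of shape on a fixed initial segment satisfying \eqref{eq:wide}, beyond the irredundancy of that segment. Hypersurfaces, of which \cite{DR} found several small examples, occur in every large depth and for every input dimension at least two.

Several questions remain. Theorem~\ref{thm:dim} describes only one region of the boundary between filling and non-filling architectures, and the depth it requires is far beyond the range of the computations in \cite{DR}. The constants in the exponents of the upper and lower bounds of Theorem~\ref{thm:count} do not match. Finally, the proof uses that a single output of a quadratic layer is a symmetric matrix. We do not know whether Theorem~\ref{thm:begin} holds for higher activation degrees, or with a prescribed number of outputs greater than one.

\appendix

\section{Systems of Bilinear Equations}\label{app:bil}

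This appendix proves Lemma~\ref{lem:restrict} and a statement about products of general forms. Both are dimension counts stratified by rank, in the spirit of geometric rank \cite{KMZ}.

\begin{lemma}\label{lem:bil}
Let $\Gamma$ be a graph with $G\ge2$ vertices and $E$ edges, where loops are allowed. For each edge $ij$, let $\beta_{ij}$ be a symmetric bilinear form on $W$ of rank at least $\rho\ge1$. The solutions of the equations $\beta_{ij}(v_i,v_j)=0$ have codimension in $W^G$ at least $E$ if $\rho\ge3G$, and at least $\rho E/(30G)$ otherwise.
\end{lemma}

\begin{proof}
Let $\rho\ge3G$. Call a neighbor $i<j$ \emph{dependent for $j$} if $\beta_{ij}(v_i,\cdot)$ lies in the span of the functionals $\beta_{i'j}(v_{i'},\cdot)$ with $i'<i$. Stratify the solutions by the set of dependent pairs. On a given stratum, let $j^*$ have the largest number $\eta$ of dependent neighbors.

Choose $v_1,v_2,\dots$ in order, and let $e_j$ be the number of edges $ij$ with $i\le j$. Each $v_j$ is confined to a set of codimension at least $e_j-\eta$. A loop counts here because a quadric of rank at least $3G$ does not vanish on a subspace of codimension at most $G$. If $i$ is dependent for $j^*$, then $v_i$ is confined to a subspace of codimension at least $\rho-G\ge e_i+G$. The total is at least $E-G\eta+G\eta=E$.

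Let $\rho<3G$, and put $m=\max(2,\lfloor\rho/3\rfloor)$. By averaging, there are $\lfloor G/m\rfloor$ disjoint sets of $m$ vertices with at least $E(m-1)/(2G)$ edges inside them. If $\rho\ge6$, apply the first case to each set and use $m-1\ge\rho/8$. If $\rho\le5$, each set contains at most three edges, and it contributes at least one to the codimension if it contains any.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
After passing to a subspace of $T$, we may assume that $\dim T\le\binom{c+1}2$, and we must prove injectivity. Apply Lemma~\ref{lem:bil} to the complete graph on $c$ vertices with all loops. The $c$-tuples on whose span a given form of rank $\rho$ vanishes have codimension at least $\dim T$ if $\rho\ge3c$, and at least $\rho c/60\ge\rho\Delta$ otherwise. In either case this exceeds the dimension of the rank-$\rho$ locus in $\mathbb PT$. So no nonzero element of $T$ vanishes on the span of a general tuple.
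\end{proof}

The \emph{rank} of $\lambda\in S_{2\kappa}^*$ means the rank of the catalecticant form $(f,f')\mapsto\lambda(ff')$ on $S_\kappa$.

\begin{lemma}\label{lem:cat}
The elements of $S_{2\kappa}^*$ of rank at most $\rho$ form a set of dimension at most $2^{n+1}\rho$.
\end{lemma}

\begin{proof}
Give the coordinate $\lambda_\alpha=\lambda(x^\alpha)$ the weight $\|\alpha\|^2$, and refine these weights to a term order. Suppose that $\alpha_0,\dots,\alpha_\rho$ are distinct and congruent modulo $2$. Then $\det(\lambda_{(\alpha_i+\alpha_l)/2})$ is a minor of the catalecticant matrix. By strict convexity its leading term is $\prod_i\lambda_{\alpha_i}$. So a coordinate subspace on which the initial ideal vanishes has at most $\rho$ free coordinates in each class modulo $2$.
\end{proof}

The next lemma is a maximal rank statement of the kind studied in \cite{BE} for curves and in \cite{BC} for general forms. We need it for forms that are themselves products.

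\begin{lemma}\label{lem:basis}
Fix $n\ge1$ and let $\kappa$ be large. Let $\Gamma$ be a loopless graph with $G$ vertices and exactly $E=\dim S_{4\kappa}$ edges, where $E\ge G^2/4$. For general $\psi_i,\chi_i\in S_\kappa$, the products $\psi_i\chi_i\psi_j\chi_j$ over the edges $ij$ form a basis of $S_{4\kappa}$.
\end{lemma}

\begin{proof}
Round the exponents of a monomial of degree $4\kappa$ down to multiples of $\lfloor\kappa/d_0\rfloor$. There are boundedly many results, each of degree at least $3\kappa$. So $S_{4\kappa}$ lies in an ideal generated by $m=O(1)$ monomials of degree $2\kappa$. Fix general $\psi_i$. By semicontinuity, $\sum\psi_i\psi_jS_{2\kappa}=S_{4\kappa}$ whenever the sum runs over $m$ disjoint edges.

For nonzero $\lambda\in S_{4\kappa}^*$ put $\beta_{ij}=\lambda(\psi_i\psi_j\,\cdot\,)\in S_{2\kappa}^*$. Let $\rho$ be least such that there are $m$ disjoint edges with $\rk\beta_{ij}\le\rho$. These $m$ functionals determine $\lambda$, so $\rho\ge1$. At most $2mG$ edges have rank less than $\rho$. We bound the codimension of the set of $(\chi_i)$ for which all $\beta_{ij}(\chi_i\chi_j)$ vanish, using Lemmas~\ref{lem:bil} and~\ref{lem:cat}.
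\begin{itemize}[nosep]
\item If all ranks are at least $3G$, the codimension is at least $E$.
\item If $\rho\ge3G$ but some rank is less than $3G$, it is at least $E-2mG$. Each map $\lambda\mapsto\beta_{ij}$ is surjective, so such $\lambda$ have codimension at least $\dim S_{2\kappa}-O(G)>2mG$.
\item If $\rho<3G$, it is at least $\rho(E-2mG)/(30G)$. Such $\lambda$ form a set of dimension at most $2^{n+1}m\rho$, which is smaller.
\end{itemize}
In each case the codimension is at least the dimension of the cone of functionals in question. So for general $(\chi_i)$, no nonzero $\lambda$ annihilates all the products.
\end{proof}

\section{Degenerations for Lemma~\ref{lem:general}}\label{app:deg}

Here $\bfd$ is flared. When the degree of a form is understood, we set $x_0=1$ and identify monomials with their exponents in $\mathbb Z^n$. The splitting of exponents into digits follows a standard idea from polynomial evaluation \cite{PS}; see also \cite{Lov}.

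\subsection{Reaching monomials}

Put $s=\lceil\sqrt L\rceil$ and $\Lambda=2^{L-2s}$, so that $N/\Lambda^n=2^{O(\sqrt L)}$. Let $\Omega=2\{0,\dots,\Lambda-1\}^n$.

\begin{lemma}\label{lem:mono}
Any set of at most $\nu/L^2$ monomials of degree $2^{L-5}$ is reachable at layer $L-5$. Any $\nu$ monomials with exponents in $\Omega$ are reachable at layer $L-4$.
\end{lemma}

\begin{proof}
All quadrics are reachable at layer $1$. The $d_0^2$ monomials $x_a^{2^i-1}x_{a'}$ are reachable at each later layer $i$ with $d_0^2$ neurons, by Remark~\ref{rem:cost}: multiply the previous ones by $x_a^{2^{i-1}}$.

Call $x_a^{2^i-2^p}x_{a'}^{2^p}$, for $0\le p\le i$, a \emph{special} monomial of layer $i$. From one layer to the next, multiplication by $x_a^{2^i}$ preserves $p$, and squaring raises it by one. At layer $\lceil L/3\rceil$ we have $p=0$ and $p=\lceil L/3\rceil$. So all special monomials are reachable from layer $2\lceil L/3\rceil$ on, at a cost of $O(L)$ neurons per layer.

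Let $h$ be least with $2^h\ge d_0^2L$. Take a monomial of degree $2^i$ with $i\ge3L/4$, and let $x_a$ have its largest exponent. For each binary digit $2^p<2^{i-h}$ of each other exponent, split off the corresponding special monomial of layer $i-h$. This uses at most $nL2^{i-h}\le2^i/d_0$ factors $x_a$, and it leaves a product of $2^{i-h}$-th powers of variables. The monomial is thus a product of $2^h$ special ones. Multiplying them in pairs costs $O(L)$ neurons per layer. This proves the first claim.

For the second, cut the binary positions below $\Lambda$ into $s$ blocks of length at most $s$. A monomial with exponents less than $\Lambda$ is a product of $s$ factors, one for each block, and each factor has at most $2^{ns}$ possible values. Compute all values of the $p$-th factor at layer $L-6-s+p$, and multiply the factors in one at a time. By Remark~\ref{rem:cost}, any $\nu$ such monomials are reached at layer $L-5$ with $\nu+2^{O(\sqrt L)}\le1.05\nu$ neurons per layer. Now square them.
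\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:general}(a)]
For a prime $p$ there are $p$ integers in $[0,p^4)$ whose four-term sums are distinct up to the order of the terms \cite{Bose}. Take $\nu\le p\le2\nu$, so that $p^4<\Lambda^n$. Write $\nu$ of these integers in base $\Lambda$ and double the digit vectors. This gives $\nu$ reachable monomials whose fourfold products are distinct.
\end{proof}

\subsection{Spanning}

\begin{proof}[Proof of Lemma~\ref{lem:general}(b)]
It suffices to reach, at layer $L-2$, a space whose square is $S_D$.

Choose an odd integer $f$ such that $Y=f^{16}\asymp D^{39/40}$, and put $M=f^2$. Let $\kappa\asymp D^{1/40}$ be the largest multiple of $4$ with $(\kappa/4+n)Y\le D/16$. Put $E=\dim S_{4\kappa}$, and let $G\le\sqrt{2E}+2$ be least with $\binom G2\ge E$. Lemma~\ref{lem:basis} gives $\psi_i,\chi_i\in S_\kappa$, for $i\le G$, whose products $\psi_i\chi_i\psi_j\chi_j$ with $i\ne j$ span $S_{4\kappa}$.

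Let $\Phi_1,\dots,\Phi_G$ be general $f$-dimensional spaces of univariate polynomials of degree at most $(M-1)/2$. Apply Lemma~\ref{lem:basis} with $n=1$ to the complete bipartite graph $K_{f,f}$. It shows that for $i\ne j$ the space $\Phi_i\Phi_j$ contains all polynomials of degree less than $M$. Define
\[
\Phi_{i,l}=\prod_{a=1}^n\Phi_i\bigl(x_a^{M^l}\bigr),\qquad
U=\sum_{i=1}^G\psi_i(x^Y)\,\chi_i(x^Y)\,\Phi_{i,0}\cdots\Phi_{i,7},
\]
where $x^Y=(x_1^Y,\dots,x_n^Y)$. Then $U^2$ contains $x^{Y\beta+\alpha}$ whenever $|\beta|\le4\kappa$ and $\alpha\in[0,Y)^n$. In particular it contains every monomial of degree at most $4\kappa Y=D-O(Y)$. Since $EY^n\le D^n/n!\le N$, the number of products spanning $U$ is
\[
GY^{n/2}\le\sqrt{2N}\,\bigl(1+O(D^{-1/80})\bigr).
\]

In each remaining monomial of $S_D$, the exponent of $x_0$ is $O(Y)$. We split such a monomial into $16$ factors of degree $D/16$. Let $x_a$ have the largest exponent, and let $H$ be the largest power of two not exceeding $D/(256d_0^2)$. Write each other exponent as $16Hq+r$ with $0\le r<16H$, and give $Hq$ to every factor. Altogether $\log_2(YD^{n-1})+O(1)$ binary positions can occur in the remainders $r$. Share these positions evenly among the factors in a fixed way. Each factor now has degree at most $(D-D/d_0)/16+16nH\le D/16$, and we complete it by a power of $x_a$. All the factors lie in a set $\Sigma$ of $O((ND^{-1/40})^{1/16})$ monomials. Thus $(U+\langle\Sigma\rangle^8)^2=S_D$.

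Let $F\subseteq S_{D/16}$ be spanned by $\Sigma$ and the spaces $x^{Y\beta}\Phi_{i,l}$ with $|\beta|\le\kappa/4$. It involves $O(\kappa^nM^n+|\Sigma|)=O(N^{0.15})$ monomials, so it is reachable at layer $L-5$. Also $\dim F=O(\kappa^nGf^n+|\Sigma|)=O(N^{0.1})$. Hence $F^2$ and $F^4$ are reachable at the next two layers. Finally, $U+\langle\Sigma\rangle^8$ is spanned by $\sqrt{2N}(1+O(D^{-1/80}))$ products of two elements of $F^4$, with $O(N^{0.4})$ distinct first factors. As $D^{-1/80}=o(\tau^{-12})$, it is reachable with $w$ neurons.
\end{proof}

\subsection{Sets with few additive coincidences}

\begin{lemma}\label{lem:sidon}
There is a set $\M$ of at least $w-\nu^2$ monomials, reachable at layer $L-2$, such that each nonzero vector is a difference of two elements of $\M$ in at most $g$ ways. There are also a subset $\M_0\subseteq\M$ of size $b$ and a set $\M_1\supseteq\M_0$, reachable at layer $L-2$, such that
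\begin{align}
|\M_0+\M_1|&\ge bw-\tbinom b2-O(gb^2/\tau),\label{eq:sumset}\\
|(\alpha+\M_0)\cap(\M_0+\M_1)|&=O(gb/\tau)\label{eq:shift}
\end{align}
for every monomial $\alpha\notin\M_1$ of $S_{D/2}$.
\end{lemma}

\begin{proof}
\emph{A code.} Take a prime $q\in[\nu/12,\nu/6]$. Choose $w-q^2$ words in $\mathbb F_q^4$ of the form
\[
y=(a,\ a',\ a+a'+p,\ a-a'+p^2),\qquad a,a'\in\mathbb F_q,\quad 1\le p<q/3 .
\]
Introduce $4q$ variables $X_{i,a}$, and put $X_y=\sum_{i=1}^4X_{i,y_i}$. The linear form $X_y-X_{y'}$ records both words in the positions where they differ.

We claim that a nonzero form of this kind comes from at most two pairs. The linear map $y\mapsto(y_3-y_1-y_2,\ y_4-y_1+y_2)$ sends a word to $(p,p^2)$. Its columns have the directions $(1,1),(1,-1),(1,0),(0,1)$. So two symbols and $p$ determine a word. A line meets the parabola at most twice, so three symbols leave at most two words. If distinct words differ in at most two positions, then $p\ne p'$, and the image $(p-p')(1,p+p')$ of $y-y'$ determines $p$ and $p'$. They cannot differ in only one position, because $p+p'\not\equiv0,\pm1$. This proves the claim. A sum $X_y+X_{y'}$ comes from at most $16$ pairs.

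\smallskip\noindent\emph{The set $\M$.} Give the variables independent uniform values in $\Omega$. Put $h=\lceil Lw^2/\Lambda^n\rceil$, so that $L\le h\le2^{O(\sqrt L)}$. There are at most $2w^2$ nonzero forms $X_y\pm X_{y'}$. The probability that some $h$ linearly independent ones all take a given value is at most
\[
\frac{(2w^2)^h}{h!\,\Lambda^{nh}}\le(2e/L)^L .
\]
There are $2^{O(L)}$ possible values, so for some choice this never happens. The forms with a common value then involve at most $8h$ variables, and so number at most $(16h+1)^8\le g/16$.

Let $\M$ be the set of values of the $X_y$. It has at least $w-q^2-g$ elements, and every sum and every nonzero difference has at most $g$ representations. The $X_{i,a}$ are reachable at layer $L-4$ by Lemma~\ref{lem:mono}. All $X_{1,a}+X_{2,a'}$ and $X_{3,a}+X_{4,a'}$ cost $2q^2+2q$ neurons at layer $L-3$, and then $\M$ costs at most $w$.

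\smallskip\noindent\emph{The sets $\M_0$ and $\M_1$.} Let $r=\lceil w^{1/(4n)}\rceil$ and $\mathcal C=2\{0,\dots,r^4-1\}^n$, so that $w\le|\mathcal C|=O(w)$. Counting differences shows that a translate of $\mathcal C-\mathcal C$ contains $O(\sqrt{gw})$ points of $\M$. Define directed graphs on $\M$ as follows.
\begin{itemize}[nosep]
\item $\Gamma_*$ has the edges $(u,u')$ with $u\ne u'$ and $u-u'\in\mathcal C-\mathcal C$.
\item For each monomial $\alpha$ of $S_{D/2}$, the graph $\Gamma_\alpha$ has the edges $(u,u')$ with $u,u',\alpha$ distinct and $\alpha+u-u'\in\M\cup\mathcal C$.
\end{itemize}
Each graph has $O(gw)$ edges and degrees $O(\sqrt{gw})$.

Keep each vertex independently with probability $1/\tau$. By the bounded differences inequality \cite{McD}, the number of surviving edges of a graph exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum_u\deg(u)^2)$. For $x=w\tau^{-2}$ this is at most $\exp(-w^{0.4})$, and there are only $O(N)$ graphs. So some sample of size at least $0.9w/\tau$ spans $O(gb/\tau)$ edges in every graph. Delete an endpoint of each edge of $\Gamma_*$, and then the at most one point left in $\mathcal C$. Let $\M_0$ consist of $b$ of the remaining points. Put $\M_1=\M_0\cup\mathcal B$, where $\mathcal B\subseteq\mathcal C$ has size $w-b-\nu^2$.

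The cube $\mathcal C$ is a sum of four digit sets in $\Omega$, each of size $O(w^{1/4})$. These and their pairwise sums fit into the unused neurons of layers $L-4$ and $L-3$. Then $\M_1$ costs at most $w-\nu^2+q^2+O(\sqrt w)\le w$ neurons.

Since $\M_0$ spans no edge of $\Gamma_*$, we have $|\M_0+\mathcal B|=b|\mathcal B|$. If the sum of distinct $\alpha,u\in\M_0$ has another representation $u'+a$ in $\M_0+\M_1$, then $(u,u')$ is an edge of $\Gamma_\alpha$. So all but $O(gb^2/\tau)$ of these $\binom b2$ sums are distinct and lie outside $\M_0+\mathcal B$. This gives \eqref{eq:sumset}. Similarly, if $\alpha\notin\M_1$ and $\alpha+u=u'+a$, then $(u,u')$ is an edge of $\Gamma_\alpha$. This gives \eqref{eq:shift}.
\end{proof}

\subsection{Leading terms}

The last two parts of Lemma~\ref{lem:general} are proved with valuations, as in the tropical approach to secant varieties \cite{Dra}. Let $\mathbb K$ be the field of complex Puiseux series in $\varepsilon$. The \emph{leading term} of a nonzero form $f$ over $\mathbb K$ is its term $c\,\varepsilon^px^\alpha$ with $p$ least, ties being broken lexicographically. Write $e(f)=\alpha$. Leading terms are multiplicative. For a $\mathbb K$-subspace $E$, the set $e(E)$ has exactly $\dim E$ elements, and the other monomials span a complement of $E$.

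\begin{lemma}\label{lem:puiseux}
Suppose that $m$ monomials are reachable at layer $i$. Consider a constructible condition, defined over $\mathbb C$, on the weights of $(d_0,\dots,d_i,m)$. If it holds for all weights over $\mathbb K$ whose outputs have these leading monomials, then it holds for general complex weights.
\end{lemma}

\begin{proof}
Otherwise it fails on a dense open set of weights, whose image is dense in the neurovariety. By curve selection, this open set has a $\mathbb K$-point whose outputs tend to the given monomials as $\varepsilon\to0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:general}(c) and (d)]
Both conditions are constructible, by elimination of quantifiers. For (c), Lemma~\ref{lem:puiseux} lets us work over $\mathbb K$ with $e(A)\supseteq\M$. Then $e(ZA)$ contains $\rho$ distinct translates of $\M$, and any two of them share at most $g$ points. This gives the bound.

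For (d), use $\M_1$, and let $B$ be the span of the outputs corresponding to $\M_0$. So we may assume that $e(B)=\M_0$ and $e(A)\supseteq\M_1$. Regard $\xi$ as taking values in the span of the monomials outside $e(A)$.

Choose $v_1,v_2,\ldots\in B$ in turn so that the $\alpha_i=e(v_i)$ are distinct and the $\beta_i=e(\xi v_i)$ are defined and distinct. At step $i$ it suffices to make $2(i-1)$ coefficients of $v_i$ and $\xi v_i$ vanish while $\xi v_i\ne0$. Since $\rk\xi\ge b/2$, we obtain at least $b/4$ vectors. Consider the ratio of the leading terms of $\xi v_i$ and $v_i$. Keep $m\ge b/8$ of the vectors so that no two of these ratios are negatives of each other.

For $i\ne l$, the leading terms of the two summands of $v_i\,\xi v_l+v_l\,\xi v_i$ now do not cancel. Its leading exponent is therefore $\alpha_i+\beta_l$ or $\alpha_l+\beta_i$. This selects $\binom m2$ ordered pairs $(i,l)$. By \eqref{eq:shift}, only $o(m^2)$ of them have $\alpha_i+\beta_l\in\M_0+\M_1$. The equation $\alpha_i+\beta_l=\alpha_{i'}+\beta_{l'}$ has at most $(g+1)m^2$ solutions. By the Cauchy--Schwarz inequality, the remaining pairs give at least $m^2/(5g)$ distinct exponents outside $\M_0+\M_1$.

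Since $\M_0+\M_1\subseteq e(BA)$, the preimage of $\im\xi_*$ in $S_D\otimes\mathbb K$ has dimension at least $|\M_0+\M_1|+m^2/(5g)$. On the other hand, $\dim BA\le bw-\binom b2$. By \eqref{eq:sumset},
\[
\rk\xi_*\ge\frac{b^2}{320g}-O(gb^2/\tau)\ge w^2\tau^{-5/2}.\qedhere
\]
\end{proof}

\end{document}
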